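# Nearest Neighbor Anomaly Detection Can Be Worse than Guessing, by a Margin Set by Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K-LPE detector of Zhao and Saligrama ranks the $K$-th nearest neighbor distance of a test point among those of $n$ nominal points. It is designed for uniformly distributed anomalies. We ask whether, against these very anomalies, it is always at least as good as a coin toss. Measured by the area under the ROC curve (AUC) for large $n$, the answer is yes if $d=K=1$ and no in every other case. The size of the failure is governed by $D=2^d\Delta$, where $\Delta$ is the optimal density of sphere packings in $\mathbb R^d$. For $K=1$, the best constant in the inequality "miss probability $\le C(1-\alpha)$" is exactly $D$, and the worst-case AUC lies between $1/(D+2)$ and $D^{-1/2+o(1)}$. Hence the worst-case AUC tends to zero with the dimension, and it does so exponentially fast if and only if Minkowski's packing bound can be improved exponentially. If $K\to\infty$ and $K/n\to0$, the worst-case AUC tends to zero in every dimension.

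## 1 Introduction

A detector that ignores its input and raises an alarm with probability $\alpha$ has power $\alpha$ and AUC $1/2$. A most powerful test never does worse than this. Zhao and Saligrama [1] showed that, for a fixed smooth nominal density and a suitably growing $K$, their score K-LPE converges to the p-value of the most powerful test against uniform anomalies. It is natural to expect that K-LPE, even where it has not yet converged, is at least as good as guessing.

We show that this expectation is false, and we measure by how much. For each sample size $n$ we take the least favorable nominal density, and then we let $n$ grow. The anomalies stay uniform, and the false alarm rate stays asymptotically correct. The unfavorable densities vary on the scale of the nearest neighbor distances. They therefore depend on $n$, and there is no conflict with consistency.

The mechanism is geometric. Suppose the nominal distribution sits on the centers of a dense sphere packing with minimum distance $r$. A nominal point has only its own center at distance less than $r$. A uniform point has $D$ centers that close on average, so it can look more typical than the nominal data.

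Nearest neighbor detectors have been studied in [2, 3, 4, 5]. The power guarantees we know of assume a fixed or regular nominal distribution, or a separation between nominal and anomalous points. It is also known that no detector beats chance against all alternatives [6]. There the alternative is chosen adversarially, while ours is the one for which the detector was built. Spatial statistics compares the same two distances, from a data point and from a uniform point, through the Hopkins statistic [7] and the $J$-function [8, 9]. It is familiar there that repulsion between points makes the first distance the larger one. Our points are independent. We have not found an earlier analysis of the worst-case ROC curve, or of its relation to packing.

Several of our tools are borrowed. Lemma 9 is the Caro–Wei argument for Turán's theorem [10]. The two-regime estimate we derive from it is a packing analogue of a missing mass bound of Berend and Kontorovich [11]. Lemma 8 uses the classical reason why $e^{-|z|^p}$ is not positive definite for $p>2$ [12]. The Fourier estimate in Lemma 10 is of the kind used for distance-avoiding sets [13].

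Our results are as follows. (1) For fixed $K$, the AUC is asymptotically at least $1/2$ for all nominal densities only on the line with one neighbor. (2) For $K=1$ we bound the whole ROC curve from below in terms of $D$, and the slope of the worst-case curve at $\alpha=1$ equals $D$. (3) For every fixed $K$ and every norm, the worst-case AUC lies between two negative powers of $D$. (4) For growing $K=o(n)$, including the choice $K\approx n^{2/5}$ recommended in [1], the worst-case AUC tends to zero.

## 2 Anomaly Detection Problem: Worst-case ROC of K-LPE

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. Let $B(x,r)$ be the **open** ball, and let $V$ be the volume of $B=B(0,1)$. The training set $S=\{x_1,\dots,x_n\}$ is drawn i.i.d. from a nominal distribution $P_0$ on $[0,1]^d$. Let $R_S(x_i)$ be the distance from $x_i$ to the $K$-th nearest of the other training points. Let $R_S(\eta)$ be the distance from a test point $\eta$ to its $K$-th nearest training point. The K-LPE score is
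$$\hat p_K(\eta)=\hat G(R_S(\eta)),\qquad \hat G(r)=\frac1n\sum_{i=1}^n\mathbb I_{\{R_S(x_i)\ge r\}},$$
and an alarm is raised when $\hat p_K(\eta)\le\alpha$.

**Definition 1.** Let $\eta$ be uniform on $[0,1]^d$ and independent of $S$. The power and the AUC are
$$\beta_n(\alpha;P_0)=\mathbb P(\hat p_K(\eta)\le\alpha),$$
$$A_n(P_0)=\int_0^1\beta_n(\alpha;P_0)\,d\alpha=1-\mathbb E\,\hat p_K(\eta)=\mathbb P\big(R_S(x_1)<R_S(\eta)\big).$$
For fixed $K$, their worst-case values are
$$\beta_K^*(\alpha)=\liminf_{n\to\infty}\,\inf_{P_0}\beta_n(\alpha;P_0),\qquad A_K^*=\liminf_{n\to\infty}\,\inf_{P_0}A_n(P_0),$$
where $P_0$ ranges over distributions with a density.

All our upper bounds also hold with $\limsup$ in place of $\liminf$.

**Packing constant:** A set is *$r$-separated* if its pairwise distances are at least $r$. Let $N(r)$ be the largest size of an $r$-separated subset of $[0,1]^d$, and put
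$$D=\lim_{r\to0}Vr^dN(r)=2^d\Delta .$$
Here $\Delta$ is the optimal density of packings by translates of $B$. *Periodic* will mean invariant under $T\mathbb Z^d$ for some $T>0$. For a periodic set $Z$, we write $|Z|$ for the number of its points per cell and $\nu_Z$ for its counting measure. It is standard that $D$ is the supremum of $V|Z|/T^d$ over periodic 1-separated sets, and that $2\le D\le 2^d$ [14].

We use three further published bounds, in which $c>0$ is absolute. For every norm, $D\ge cd$ [15]. For the Euclidean norm,
$$cd^2\le D\le 2^{(0.401+o(1))d},\tag{1}$$
by Klartag [16] and by Kabatiansky and Levenshtein [17]. Both sides of (1) have recently been improved [18, 19], but we will not need this.

**Remark:** The loss of power studied here is not caused by a conservative threshold. For every nominal density, the false alarm probability is $\alpha+O(K/n)$, with a constant depending only on the norm. Indeed, add a nominal test point to $S$. By exchangeability, the rank of its radius among the $n+1$ radii is uniform, up to ties between at most two radii. By Stone's cone argument [20], which works for any norm, the added point changes only $O(K)$ of the other radii.

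## 3 Theory: Power of K-LPE and Packing Density

Unless stated otherwise, the dimension and the norm are arbitrary.

**Theorem 1.** *If $d=K=1$, then $A_n(P_0)\ge\frac12-\frac7{3n}$ for all $n\ge2$ and all nominal densities. For every other pair $(d,K)$ we have $A_K^*<\frac12$. This remains true if the nominal densities must be smooth and uniformly within any prescribed $\delta>0$ of the constant $1$.*

**Theorem 2.** *For $K=1$,*
$$\beta_1^*(\alpha)\ \ge\ \begin{cases}e^{-D/(e\alpha)},&0<\alpha\le1/e,\\ \alpha^D,&1/e\le\alpha<1,\end{cases}\tag{2}$$
*and*
$$\sup_{0<\alpha<1}\frac{1-\beta_1^*(\alpha)}{1-\alpha}=\lim_{\alpha\to1}\frac{1-\beta_1^*(\alpha)}{1-\alpha}=D.\tag{3}$$
*Moreover, $\beta_1^*(\alpha)\le e^{-c/\alpha}$ for $\alpha\le1/6$, where $c>0$ depends only on the dimension and the norm.*

**Theorem 3.** *There is an absolute constant $C$ such that, for every $K$,*
$$\tfrac14(5D)^{-K}\le A_K^*\le C D^{-1/3}\log D .$$
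*For $K=1$ the lower bound improves to $1/(D+2)$. For the Euclidean norm the upper bound improves to $CD^{-1/2}\log^{3/2}D$. For that norm and each $\alpha\in(0,1)$, there is also $c_\alpha>0$ such that $\beta_K^*(\alpha)\le3\exp(-c_\alpha d^{2/3})$ for all large $d$ and all $K$.*

Thus $A_K^*\to0$ as $d\to\infty$, uniformly over norms and over $K$. In the Euclidean case (1) gives $A_K^*=O(d^{-1}\log^{3/2}d)$. For fixed $K$, the decay is exponential in $d$ if and only if $2^d\Delta$ grows exponentially.

**Theorem 4.** *If $K=K_n\to\infty$ and $K_n/n\to0$, then $\inf_{P_0}A_n(P_0)\to0$.*

The proofs are organized in three steps:

- We show that every periodic measure gives an upper bound on the worst case (Lemmas 5 and 6).
- We prove Theorem 1, by concavity on the line (Lemma 7) and by perturbing the uniform density elsewhere (Lemma 8).
- We obtain lower bounds from a packing inequality (Lemma 9) and upper bounds from weighted packings. The main construction is a sparse covering that avoids a dense packing (Lemma 10).

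**Lemma 5.** *(a) The infima in Definition 1 do not change if $P_0$ ranges over all distributions on the cube. (b) $\operatorname{Var}\hat G(r)=O(K^2/n)$, uniformly in $P_0$ and $r>0$.*

*Proof.* (a) Replace $x_i$ by $(1-\delta)x_i+\delta u_i$, with independent $u_i$ uniform on the cube. The new points have a density, and all radii move by $O(\delta)$. Spheres have volume zero, so almost surely $R_S(\eta)\ne R_S(x_i)$ for all $i$. Hence, almost surely, the score is unchanged for all small $\delta$. Dominated convergence applies.

(b) Call $x_i$ *isolated* if $R_S(x_i)\ge r$. A set of diameter less than $r$ contains at most $K$ isolated points. A ball of radius $r$ is covered by $c$ such sets, where $c$ depends only on the norm. Adding a training point therefore changes the number of isolated points by at most $cK+1$. The Efron–Stein inequality gives the claim. ∎

Let $\Lambda$ be a nonzero, locally finite, periodic measure with cell $Q=[0,T)^d$. Let $X$ have law $\Lambda|_Q/\Lambda(Q)$, and let $U$ be uniform on $Q$. With $q(t)=\mathbb P(\mathrm{Poisson}(t)<K)$, define
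$$G(r)=\mathbb E\,q\big(\Lambda(B(X,r))\big),\qquad F(r)=\mathbb E\,q\big(\Lambda(B(U,r))\big).$$
Put $\bar\lambda=\Lambda(Q)/T^d$. Let $\Lambda_s$ be the distribution on $[0,1]^d$ obtained by restricting $\Lambda$ to $[0,s]^d$, normalizing, and shrinking by the factor $s$.

**Lemma 6.** *Fix $K$, and take $P_0=\Lambda_s$ with $s=(n/\bar\lambda)^{1/d}$.*

*(a) $\limsup A_n\le1-G(1)+F(1)$, and $\limsup\beta_n(\alpha)\le F(1)$ whenever $\alpha<G(1)$.*

*(b) If $\Lambda$ has a density, then $A_n\to\frac12-I(\Lambda)$, where $I(\Lambda)=\int_0^\infty(G-F)\,d(-F)$.*

*Proof.* Fix $r$. The cells whose $r$-neighborhoods lie in $[0,s]^d$ carry all but a vanishing fraction of its mass and of its volume. Also $\Lambda([0,s]^d)\sim n$. If $sx_1=x$ lies in such a cell, the number of other training points in $B(x_1,r/s)$ is binomial with mean $(1+o(1))\Lambda(B(x,r))$. The same holds for $\eta$. Hence
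$$\mathbb P(sR_S(x_1)\ge r)\to G(r),\qquad \mathbb P(sR_S(\eta)\ge r)\to F(r).$$
By Lemma 5(b), $\hat G(r/s)\to G(r)$ in probability.

The first claim in (a) follows from
$$A_n\le\mathbb P(R_S(x_1)<1/s)+\mathbb P(R_S(\eta)\ge1/s).\tag{4}$$
For the second, note that when $\hat G(1/s)>\alpha$, an alarm requires $R_S(\eta)\ge1/s$.

In (b), $F$ and $G$ decrease continuously from $1$ to $0$. By monotonicity, $\hat G(r/s)\to G(r)$ uniformly in $r$, in probability. So $\mathbb E\hat p_K(\eta)\to\int G\,d(-F)$, while $\int F\,d(-F)=\frac12$. ∎

**Lemma 7** (the line). *If $d=K=1$, $n\ge2$ and $P_0$ has a density, then $\mathbb E\hat p_1(\eta)\le\frac12+\frac7{3n}$.*

*Proof.* Glue the ends of $[0,1]$ to form a circle. This can only decrease $R_S(\eta)$, and it changes $R_S(x_i)$ for at most the two extreme training points. Let $\sigma_1,\dots,\sigma_n$ be the gaps in cyclic order. The points within distance $\rho$ of $S$ occupy length $\sum_j\min(\sigma_j,2\rho)$. Therefore
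$$\mathbb E[\hat p_1(\eta)\mid S]\le\Phi(\sigma)+\frac2n,\qquad \Phi(\sigma)=\frac1n\sum_{i,j}\min(\sigma_j,2\sigma_{i-1},2\sigma_i).$$
The function $\Phi$ is concave, homogeneous of degree one, and invariant under cyclic shifts.

Let $\Psi$ be the quantile function of $P_0$ on $[0,1)$, extended by $\Psi(v+1)=\Psi(v)+1$. Let $v_1<\dots<v_n$ be an ordered uniform sample, and put $v_{n+1}=v_1+1$. For each $\theta$, the points $\Psi(v_j+\theta)\bmod1$ form a sample from $P_0$, with gaps
$$\sigma_j(\theta)=\Psi(v_{j+1}+\theta)-\Psi(v_j+\theta).$$
Since $\Psi(v)-v$ is periodic, $\int_0^1\sigma_j(\theta)\,d\theta=v_{j+1}-v_j$. By Jensen's inequality in $\theta$, the expectation $\mathbb E\Phi(\sigma)$ is largest when $P_0$ is uniform.

In the uniform case, up to a cyclic shift, $\sigma_j=E_j/\sum_lE_l$ with i.i.d. standard exponentials $E_j$. The sum is independent of these ratios, so $\mathbb E\Phi(\sigma)=\mathbb E\Phi(E)/n$. The mean of $\min(E_j,2E_{i-1},2E_i)$ is $\frac23$ if $j\in\{i-1,i\}$ and $\frac12$ otherwise. This gives $\mathbb E\Phi(\sigma)=\frac12+\frac1{3n}$. ∎

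**Lemma 8** (all other cases). *If $(d,K)\ne(1,1)$, there are periodic measures with $I(\Lambda)>0$ whose densities are smooth and arbitrarily close to $1$ in the uniform norm.*

*Proof.* Write $t=Vr^d$, and let $g(t)=-q'(t)=t^{K-1}e^{-t}/(K-1)!$. For nonzero $\omega\in2\pi\mathbb Q^d$, put
$$b_j(r)=\int_{B(0,r)}\cos(j\omega\cdot z)\,dz,\qquad k(z)=\int_{V\|z\|^d}^\infty g(t)^2\,dt .$$
Then $|b_j|\le t$. By Fubini's theorem $\int_0^\infty b_jg^2\,dt=\hat k(j\omega)$, where $\hat k$ is the Fourier transform. Choose the period so that $\theta=\omega\cdot U$ is uniform modulo $2\pi$.

*Second order.* Let $\Lambda$ have density $1+a\cos(\omega\cdot x)$. Then $\Lambda(B(U,r))=t+ab_1\cos\theta$. Since $q''$ is bounded,
$$G-F=\mathbb E\big[a\cos\theta\;q(t+ab_1\cos\theta)\big]=-\tfrac12a^2b_1g(t)+O(a^3t^2).$$
Also $q((1+a)t)\le F\le q((1-a)t)$. So, as $a\to0$, the law of $t$ under $d(-F)$ converges to $g(t)\,dt$ and has bounded second moments. Since $b_1g$ is bounded and continuous,
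$$I(\Lambda)/a^2\to-\tfrac12\hat k(\omega).$$
As $\hat k$ is continuous, we are done unless $\hat k\ge0$ everywhere.

Suppose $\hat k\ge0$. Then $k/k(0)$ is the characteristic function of a random vector $\xi$. Near the origin, $k(0)-k(z)\sim c\|z\|^{d(2K-1)}$ with $c>0$, and $d(2K-1)\ge2$. Hence $\xi$ has finite second moments, and
$$\mathbb E(\xi\cdot z)^2=\lim_{h\to0}2h^{-2}\big(1-k(hz)/k(0)\big).$$
If $d(2K-1)>2$, this forces $\xi=0$, which is impossible because $k$ is not constant. So $d=2$, $K=1$, and $\|z\|^2$ is a quadratic form.

*Third order.* In this remaining case $q(t)=e^{-t}$ and $k$ is Gaussian. Fix any $0<a\le\frac14$. Let $\Lambda$ have density $1+a\phi(\omega\cdot x)$, where $\phi(\theta)=\cos\theta+\cos2\theta$. We let the dual norm $w$ of $\omega$ tend to infinity.

In terms of Bessel functions, $b_j=2VrJ_1(jwr)/(jw)$ and $b_j'=2VrJ_0(jwr)$, where primes now denote derivatives in $r$. The standard estimates [21] give $|b_j|\le C\sqrt r\,w^{-3/2}$ and $|b_j'|\le C\sqrt r\,w^{-1/2}$. For fixed $r>0$ they also give
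$$b_j=c_0\sqrt r\,(jw)^{-3/2}\big(\cos(jwr-\tfrac{3\pi}4)+o(1)\big),\qquad c_0=2V\sqrt{2/\pi}.\tag{5}$$

We have $\Lambda(B(U,r))=t+\psi$, where $\psi=a(b_1\cos\theta+b_2\cos2\theta)$ satisfies $|\psi|\le t/2$ and $\mathbb E\psi=\mathbb E\psi'=0$. Write $O^*(y)$ for a term bounded by $ye^{-t/2}$ times a fixed polynomial in $r$. Expanding $e^{-\psi}$ gives
$$G-F=e^{-t}\,\mathbb E[a\phi e^{-\psi}]=e^{-t}\Big[-\frac{a^2}2(b_1+b_2)+\frac{a^3}8(b_1^2+2b_1b_2)\Big]+O^*(w^{-9/2}),$$
$$-F'=e^{-t}\,\mathbb E[(t'+\psi')e^{-\psi}]=e^{-t}t'+O^*(w^{-2}).$$
Since $G-F=O^*(w^{-3/2})$, it follows that
$$I(\Lambda)=-\frac{a^2}2\big(\hat k(\omega)+\hat k(2\omega)\big)+\frac{a^3}8\int_0^\infty e^{-2t}(b_1^2+2b_1b_2)\,dt+O(w^{-7/2}).$$
The first term decays faster than any power of $w$. By (5), dominated convergence and the Riemann–Lebesgue lemma,
$$w^3I(\Lambda)\to\frac{a^3c_0^2}{16}\int_0^\infty re^{-2t}\,dt>0 .\qquad∎$$

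Theorem 1 follows from Lemmas 7, 8 and 6(b). We turn to the role of packings.

**Lemma 9.** *For every $P_0$ and $r>0$, $\displaystyle\int\frac{dP_0(x)}{P_0(B(x,r))}\le N(r)$.*

*Proof.* Draw an infinite i.i.d. sequence from $P_0$. Keep each point that is at distance at least $r$ from all its predecessors. The kept points are $r$-separated. Their expected number is $\sum_{j\ge0}\int(1-P_0(B(x,r)))^j\,dP_0(x)$, which equals the integral in the statement. ∎

*Proof of Theorem 2.* For $0<\lambda\le1$ and $y>0$, the Cauchy–Schwarz inequality gives
$$e^{y-\lambda}(1-\lambda+\lambda^2/y)\ge(1-\lambda+y)(1-\lambda+\lambda^2/y)\ge1 .$$
That is, $e^{-y}\le e^{-\lambda}(1-\lambda+\lambda^2/y)$.

Fix $t>0$ and define $r$ by $nVr^d=t$, so that $N(r)/n\to D/t$. Apply the last inequality with $y=(n-1)P_0(B(x,r))$ and $\lambda=\min(1,t/D)$. By Lemma 9, uniformly in $P_0$,
$$\mathbb E\hat G(r)\le\int e^{-y}\,dP_0\le\gamma(t)+o(1),\qquad \gamma(t)=\begin{cases}e^{-t/D},&t\le D,\\ D/(et),&t\ge D.\end{cases}$$
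On the other hand, $\int P_0(B(u,r))\,du\le Vr^d$. Jensen's inequality then gives
$$\mathbb P(R_S(\eta)\ge r)=\int_{[0,1]^d}\big(1-P_0(B(u,r))\big)^n\,du\ge(1-t/n)^n .$$
If $\gamma(t)<\alpha$, Lemma 5(b) shows that $\hat G(r)\le\alpha$ with probability tending to one, uniformly in $P_0$. On that event, $R_S(\eta)\ge r$ triggers an alarm. So $\beta_1^*(\alpha)\ge e^{-t}$, and letting $t\downarrow\gamma^{-1}(\alpha)$ proves (2).

The ratio in (3) is at most $D$. For $\alpha\ge1/e$ this follows from $1-\alpha^D\le D(1-\alpha)$, and for $\alpha<1/e$ it follows from $D\ge2$.

For the converse, take a periodic 1-separated set $Z$, and let $m(u)$ be the number of its points in $B(u,1)$. The measure $\Lambda=\lambda\nu_Z$ has $G(1)=e^{-\lambda}$ and $F(1)=\mathbb Ee^{-\lambda m(U)}$. Apply Lemmas 5(a) and 6(a), and let $\lambda\uparrow\log(1/\alpha)$. This gives
$$\beta_1^*(\alpha)\le\mathbb E\,\alpha^{m(U)}.\tag{6}$$
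At $\alpha=1$, the right side equals $1$ and has derivative $\mathbb E\,m(U)=V|Z|/T^d$. This can be arbitrarily close to $D$, which proves (3).

Finally, let $H$ be $\mathbb Z^d$, scaled so that the largest distance from a point to $H$ equals $1$. Let $z$ attain that distance. Choose an integer $M$ such that $L=z+MH$ is 1-separated. The measure $\Lambda=h\nu_H+\nu_L$ has $G(1)\ge e^{-1}/(1+hM^d)$. It also has $F(1)\le e^{-h}$, since the open unit balls around $H$ cover almost every point. So $\beta_1^*(\alpha)\le e^{-h}$ whenever $hM^d<1/(e\alpha)-1$, which gives the last claim. ∎

For Theorem 3, a large *average* of $m(u)$ is not enough, because we have no control over how $m(u)$ is distributed for an optimal packing. We therefore add a few heavy atoms that cover most of space but stay away from much of the packing.

Call two sets $(H,L)$ with a common period an *$(\ell,\rho)$-pair* if:

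- $L$ is nonempty, 1-separated, and at distance at least $1$ from $H$;
- the unit balls around $H$ leave at most a fraction $2e^{-\ell}$ of space uncovered;
- $|H|\le\rho|L|$.

Put $\kappa_d=\Gamma(\frac d2+1)(4/d)^{d/2}$. By Stirling's formula $\kappa_d=O(\sqrt d\,(2/e)^{d/2})$, so $\kappa_d\le2^{-0.22d}$ for large $d$.

**Lemma 10.** *Let $\ell\ge1$.*

*(a) For every norm there is an $(\ell,\,4\ell e^\ell/D)$-pair.*

*(b) For the Euclidean norm, if $e^{-\ell}\ge2\kappa_d$ and $\ell^2\le D/104$, there is an $(\ell,\,64\ell^2/D)$-pair.*

*Proof.* Take a periodic 1-separated set $Z$ with $v|Z|\ge D/2$, where $v=V/T^d$. Work on the torus $\mathbb R^d/T\mathbb Z^d$, with total volume normalized to $1$. After replacing $T$ by a multiple, we may assume that unit balls embed in the torus and that their volume $v$ is at most $e^{-\ell}$.

(a) By averaging over centers, any set has at least a fraction $v$ of its volume in some unit ball. Add such centers to $H$ greedily. Stop as soon as the uncovered volume is at most $2e^{-\ell}$. This takes at most $2\ell/v$ steps. Each step covers volume at most $v$, so the uncovered volume is still at least $e^{-\ell}$. Some translate of $Z$ therefore has at least $e^{-\ell}|Z|$ uncovered points. Take these as $L$. Then $|H|/|L|\le 2\ell e^\ell/(v|Z|)\le4\ell e^\ell/D$.

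(b) Let $m(u)$ be the number of points of $Z$ in $B(u,1)$. Put $M=v|Z|/(12\ell)$ and $W=\{u:m(u)\le M\}$. We cover $W$ by balls centered in $W$, each of which contains few points of $Z$. We cover the rest by balls centered in $Z$, each of which contains only one.

*Covering $W$.* The Fourier coefficient of the unit ball at a frequency of length $s>0$ is
$$v\,\Gamma(\tfrac d2+1)(2/s)^{d/2}J_{d/2}(s).$$
We have $J_{d/2}>0$ on $(0,d/2]$ and $|J_{d/2}|\le1$ [21]. So every coefficient is at least $-v\kappa_d$. Suppose the uncovered part $W'$ of $W$ has volume $w>e^{-\ell}$. Parseval's identity gives
$$\int_{W'}\operatorname{vol}\big(W'\cap B(u,1)\big)\,du\ge v(w^2-\kappa_dw)\ge vw^2/2 .$$
Hence some ball centered in $W'$ covers at least a fraction $v/2$ of $W'$. After at most $3\ell/v$ such steps, the uncovered part of $W$ has volume at most $e^{-\ell}$. The chosen balls contain at most $3\ell M/v=|Z|/4$ points of $Z$.

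*Covering the rest.* Each point outside $W$ lies in more than $M$ of the $|Z|$ unit balls centered in $Z$. So one of these balls covers at least a fraction $M/|Z|=v/(12\ell)$ of whatever is still uncovered outside $W$. After at most $13\ell^2/v$ such steps, that volume is at most $e^{-\ell}$. The chosen balls contain at most $13\ell^2/v\le26\ell^2|Z|/D\le|Z|/4$ points of $Z$.

Let $H$ consist of all the chosen centers, and let $L$ consist of the uncovered points of $Z$. Then $|H|\le16\ell^2/v$ and $|L|\ge|Z|/2$, so $|H|/|L|\le64\ell^2/D$. ∎

*Proof of Theorem 3.* **Upper bounds.** Given an $(\ell,\rho)$-pair, take
$$\Lambda=h\nu_H+\lambda\nu_L,\qquad h=4K\ell,\quad\lambda=2K\sqrt{\rho\ell}.$$
Markov's inequality applied to $2^{-\mathrm{Poisson}(h)}$ gives $q(h)\le2^Ke^{-h/2}\le e^{-\ell}$. Hence $F(1)\le3e^{-\ell}$. Every $x\in L$ has $\Lambda(B(x,1))=\lambda$, and $1-q(\lambda)\le\lambda/K$. Hence
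$$1-G(1)\le \mathbb P(X\in H)+\lambda/K\le h\rho/\lambda+\lambda/K=4\sqrt{\rho\ell}.$$
Lemmas 5(a) and 6(a) now give
$$A_K^*\le3e^{-\ell}+4\sqrt{\rho\ell},\qquad \beta_K^*(\alpha)\le3e^{-\ell}\quad\text{for }\alpha<1-4\sqrt{\rho\ell}.\tag{7}$$

By adjusting $C$ we may assume that $D$ is large, and therefore that $d$ is large. For a general norm, use Lemma 10(a) with $\ell=\frac13\log D$. For the Euclidean norm, use Lemma 10(b) with $\ell=\frac12\log D$. Its hypotheses hold because (1) gives $D^{-1/2}\ge2^{-0.21d}\ge2\kappa_d$ for large $d$. In both cases (7) is the stated bound on $A_K^*$.

For the bound at a fixed level, use Lemma 10(b) with $\ell=c_\alpha d^{2/3}$. Since $D\ge cd^2$, its hypotheses hold for large $d$. Moreover $4\sqrt{\rho\ell}=32\,\ell^{3/2}D^{-1/2}<1-\alpha$ if $c_\alpha$ is small enough.

**Lower bounds.** For $K=1$, Fatou's lemma and (2) give
$$A_1^*\ge\int_{1/e}^1\alpha^D\,d\alpha=\frac{1-e^{-D-1}}{D+1}\ge\frac1{D+2}.$$

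For general $K$, define $r$ by $nVr^d=K/2$. Markov's inequality gives $\mathbb P(R_S(\eta)\ge r)\ge\frac12$. By Lemma 9, $P_0(B(x,r))\ge1/(2N(r))$ on a set of nominal probability at least $\frac12$. Since $n/(2N(r))\to K/(4D)$, we have, uniformly in $P_0$,
$$1-\mathbb E\hat G(r)\ge\tfrac12\,e^{-K/(4D)}\frac{(K/(4D))^K}{K!}-o(1)\ge\tfrac12(5D)^{-K}-o(1).$$
Here we used $K!\le K^K$ and $D\ge2$. Finally,
$$A_n\ge\mathbb E\big[(1-\hat G(r))\,\mathbb I_{\{R_S(\eta)\ge r\}}\big],$$
and by Lemma 5(b) we may replace $\hat G(r)$ by its mean at a cost of $o(1)$. ∎

*Proof of Theorem 4.* For each $j\in\mathbb Z^d$, the function $s\mapsto\widehat{\mathbb I_B}(sj)$ is entire and nonzero at $0$, so it has countably many zeros. We can therefore choose $T$ such that unit balls embed in the torus $\mathbb R^d/T\mathbb Z^d$ and no Fourier coefficient of $\mathbb I_B$ on this torus vanishes.

Let $Z$ be a maximal 1-separated subset of the torus, and let $m(u)$ count its points in $B(u,1)$. Then $m=1$ on $Z$, and $m\ge1$ everywhere.

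Fix $\epsilon>0$. Choose a real trigonometric polynomial $\chi$ with $\chi<0$ on $Z$ and $\chi>1$ outside a set of volume fraction $\epsilon$. By the choice of $T$, we can write $\chi=\mathbb I_B*\zeta$ for a real trigonometric polynomial $\zeta$. Put $b=\max|\zeta|$ and
$$\Lambda=\nu_Z+\delta\,(b+\zeta(x))\,dx .$$
Take $\delta>0$ so small that the second term carries at most a fraction $\epsilon$ of the mass. Then
$$\Lambda(B(x,1))=m(x)+\delta bV+\delta\chi(x).$$
Set $\tau=1+\delta bV+\delta/2$. The ball mass is at most $\tau-\delta/2$ on $Z$, and at least $\tau+\delta/2$ wherever $\chi>1$.

Take $P_0=\Lambda_s$ with $s=(n\tau/(K\bar\lambda))^{1/d}$, which tends to infinity. As in Lemma 6, the boundary cells are negligible. In the other cells, the number of neighbors at distance less than $1/s$ from $x/s$ is binomial with mean $(1+o(1))K\Lambda(B(x,1))/\tau$. Since $K\to\infty$, Chebyshev's inequality bounds each term of (4) by $\epsilon+o(1)$. As $\epsilon$ was arbitrary, Lemma 5(a) completes the proof. ∎

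## 4 Examples

We evaluate the bounds for $K=1$ in cases where the packing problem is solved.

**Maximum norm.** Here $D=2^d$, and almost every unit ball contains exactly $D$ points of $\mathbb Z^d$. So (2) and (6) agree:
$$\beta_1^*(\alpha)=\alpha^{2^d}\qquad\text{for }\alpha\ge1/e .$$
The least favorable data in this range are simply uniform data rounded to a grid. Taking $\Lambda=\lambda\nu_{\mathbb Z^d}$ with $\lambda=(\log D)/D$ in Lemma 6(a) gives
$$\frac1{D+2}\le A_1^*\le\frac{1+\log D}{D}.$$
Thus the exponent in the lower bound $1/(D+2)$ cannot be improved for general norms.

**Small false alarm levels.** Still in the maximum norm, put weight $h$ on $2\mathbb Z^d$ and weight $1$ on the other integer points. With $t=h+D-1$, we get $F(1)=e^{-t}$ and $G(1)\ge(D-1)/(et)$. Hence
$$e^{-D/(e\alpha)}\le\beta_1^*(\alpha)\le e^{-(D-1)/(e\alpha)}\qquad\text{for }\alpha<1/e .$$
At $\alpha=0.05$, the worst-case power is below $7\times10^{-4}$ on the line and below $3\times10^{-10}$ in the plane. So even on the line, where the total area is safe by Theorem 1, the ROC curve can fall far below the diagonal.

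**Euclidean norm.** The constant in (3) is $2\pi/\sqrt3\approx3.63$ in the plane, from the hexagonal packing. In any dimension, finding the best constant in this inequality for the detector is the same problem as finding the optimal sphere packing density.

## 5 Conclusion

K-LPE controls false alarms for every nominal density, but it offers no matching guarantee on power, even against uniform anomalies. Its AUC is asymptotically never below that of guessing only when $d=K=1$. For fixed $K$, the worst-case AUC is polynomially related to $1/D$: the better balls pack, the worse the detector can be. For growing $K=o(n)$ it tends to zero in every dimension.

We have not determined the exact exponent in the Euclidean case, where we prove $D^{-1-o(1)}\le A_1^*\le D^{-1/2+o(1)}$. By Lemma 6, the exponent would be $1$ if there were packings with $m(u)\ge D^{1-o(1)}$ outside a fraction $D^{-1+o(1)}$ of space.
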